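# Sharp Finite-Pool Rates for Residual-Based Adaptive Causal Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy R-EPIG rule of Gao et al. (2026) corrects an observational estimate of a treatment effect by recruiting $n$ units from a pool of $N$ and assigning one arm to each. Its existing guarantee assumes weak submodularity and bounds the posterior variance by a floor plus $\tilde O(\gamma_n/\sqrt n)$, where $\gamma_n$ is an information capacity. We determine the worst-case rates of the same rule for pools that cover the target population, with no submodularity assumption and no floor. The maximal posterior variance is $O(m^{3/2}/n+m^2/N)$, where $m\ge1$ bounds the ridge leverage of the residual contrast. The integrated variance is $O(d/n+\sqrt{d/N})$, where $d\ge1$ bounds its effective dimension, which is at most $2\gamma_n$. All four terms are attained up to constants. When $m$ and $\gamma_n$ are comparable, the uniform bound is at most the square of the earlier rate. For Matérn contrasts of any smoothness, the integrated variance has the optimal order for every $n\le N$, however rough the individual arms are.

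## 1 Introduction

Randomized experiments are expensive, so it is natural to spend them on correcting an observational estimate of the conditional average treatment effect (CATE). The R-Design framework of Gao et al. (2026) models this correction by a Gaussian process. Its acquisition rule, R-EPIG, repeatedly picks the unit and arm that are most informative about the correction at a random member of the target population.

**Motivation.** Let $v_n(x)$ be the posterior variance of the CATE at $x$ after $n$ such choices. The Uncertainty Convergence theorem of Gao et al. states that, if the information gain is weakly submodular, then

$$v_n(x)\le \eta^2_{\rm feas}(x)+\tilde O\big(\gamma_n/\sqrt n\big)\qquad\text{for all }x. \tag{1}$$

Here $\eta^2_{\rm feas}(x)$ is the least variance at $x$ obtainable by assigning one arm to every unit in the pool. The hypothesis is hard to verify, and the bound does not show the role of the pool size. For a Matérn-$\nu$ kernel in dimension $D$, the rate term tends to zero only if $\nu>D/2$.

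> **Key Question:** How fast does greedy R-EPIG converge, as a function of both the budget and the pool size?

**Challenges.** ① *Irrevocable assignments.* Observing one arm of a unit removes the other, so the rule can use up a subpopulation without learning its treatment effect. ② *A relative criterion.* R-EPIG reduces the average of $\log v_n$, which does not directly control the average or the maximum of $v_n$. ③ *Nuisance.* The contrast is never observed, and each arm may be much rougher than their difference.

**Contributions.** ① *Faster convergence.* Theorem 1 gives explicit bounds for every pool, in terms of the contrast kernel and a computable depletion rate. This rate is $O(1/N)$ when the pool covers the target population. ② *Matching lower bounds.* Theorem 2 shows that both bounds are sharp in the budget, the pool size and the complexity. Its construction also shows that (1) fails for general pools unless the hidden constant depends on the pool. ③ *Rates for standard kernels.* Corollary 1 gives the following orders under coverage.

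| Contrast kernel | Rate term in (1) | $\sup_x v_n(x)$ | Integrated variance |
|---|---|---|---|
| RBF | $\tilde O(n^{-1/2})$ | $\tilde O(n^{-1})$ | $\tilde O(n^{-1})$ |
| Matérn-$\nu$ | $\tilde O\big(n^{-\frac{2\nu-D}{4\nu+2D}}\big)$ | $O\big(n^{-\frac{2\nu}{2\nu+D}}+N^{-\frac{\nu}{\nu+D}}\big)$ | $O\big(n^{-\frac{2\nu}{2\nu+D}}\big)$ |

## 2 Preliminaries and Problem Setup

### 2.1 The Residual Model

We use the model of Gao et al. The CATE is $\hat\tau_o+\tau_\delta$, where the observational estimate $\hat\tau_o$ is fixed and $\tau_\delta(x)=\delta(x,1)-\delta(x,0)$. The residual $\delta$ is a centered Gaussian process on $\mathcal X\times\{0,1\}$ with a fixed kernel. A query $z=(x,t)$ returns $\delta(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

Write the kernel as $\langle\psi(z),\psi(z')\rangle$, where $\psi$ is a measurable map into a separable Hilbert space and $\|\psi\|\le\kappa$. The contrast has feature map $\phi(x)=\psi(x,1)-\psi(x,0)$, which we assume is nowhere zero. After queries $z_1,\dots,z_k$, its posterior covariance and variance are

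$$c_k(x,x')=\langle\phi(x),C_k\phi(x')\rangle,\qquad v_k(x)=c_k(x,x),\qquad C_k=\Big(I+\sigma^{-2}\sum_{i\le k}\psi(z_i)\psi(z_i)^\top\Big)^{-1}.$$

The operators $C_k$ decrease in $k$, and $0<v_k\le4\kappa^2$. Let $p$ be the target distribution. The integrated variance $\int v_k\,dp$ is the Bayesian mean squared error (PEHE) of the posterior mean.

### 2.2 Greedy R-EPIG

Twice the R-EPIG score of a query $z$ is

$$G_k(z)=-\int\log\Big(1-\frac{\langle\psi(z),C_k\phi(x)\rangle^2}{v_k(x)\,\big(\sigma^2+\langle\psi(z),C_k\psi(z)\rangle\big)}\Big)\,dp(x). \tag{2}$$

The pool has $N$ units, whose covariates may repeat. At stage $k=0,\dots,N-1$, the rule chooses $z_{k+1}$ to maximize $G_k$ over both arms of all unused units. Ties between units are broken by independent uniform labels drawn in advance, and ties between arms by a fixed rule. The winning score is

$$g_k=G_k(z_{k+1})=\int\log(v_k/v_{k+1})\,dp.$$

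### 2.3 Complexity and Coverage

Put

$$s=\sigma^2+\kappa^2,\qquad R=s/\sigma^2,\qquad a=8s\log(1+3R),\qquad \lambda_k=a/k.$$

Note that $a\ge4s$. For $E\subseteq\mathcal X$, let $\Sigma_E=\int_E\phi\phi^\top dp$. The *ridge leverage* of the contrast is

$$\ell_k(x)=\langle\phi(x),(\Sigma_{\mathcal X}+\lambda_kI)^{-1}\phi(x)\rangle=\sup_{u\ne0}\frac{\langle u,\phi(x)\rangle^2}{\int\langle u,\phi\rangle^2dp+\lambda_k\|u\|^2}.$$

The *effective dimension* $d_k=\int\ell_k\,dp$ and the *maximal leverage* $m_k=\sup_x\ell_k(x)$ are nondecreasing in $k$. The capacity $\gamma_n$ is the supremum of the mutual information between $\tau_\delta$ and the outcomes of $n$ queries in $\mathcal X\times\{0,1\}$.

**Definition 1 (Local Leverage).** A pair $(m,\pi)$ is *admissible at budget $n$* if $\mathcal X$ has a finite measurable partition into cells $Q$ with $p(Q)\le\pi$ such that

$$\langle u,\phi(x)\rangle^2\le m\Big(\int_Q\langle u,\phi\rangle^2dp+\lambda_n\|u\|^2\Big)\qquad\text{for all }u\text{ and all }x\in Q.$$

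The pair $(m_n,1)$ is always admissible, and every admissible pair has $m\ge m_n$.

**Definition 2 (Depletion Rate).** Let

$$U_k=\{x\in\mathcal X:\ \max_tG_j(x,t)>g_j\text{ for some }j<k\},\qquad \beta=\max_{1\le k\le N}\frac{p(U_k)}k.$$

Thus $U_k$ consists of the covariates that the rule would have preferred at one of its first $k$ stages, had they been available. These sets do not depend on outcomes.

The next assumption quantifies the support inclusion assumed by Gao et al. We use it only to bound $\beta$.

**Assumption 1 (Coverage).** Either (F) the pool is fixed and $q$ is its empirical distribution, or (I) the pool is drawn i.i.d. from $q$. In both cases $p\le wq$ for some $w\ge1$.

## 3 Theoretical Analysis

We first bound the winning score and the depleted part of the population. We then convert these bounds into variance bounds and show that the result is sharp. All proofs are in Appendix A.

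### 3.1 Score Decay and Pool Depletion

**Lemma 1 (Score Decay).** For each $1\le k\le N$ there is a stage $j(k)<k$ with $g_{j(k)}\le2\log(1+3R)/k$. At $j=j(k)$,

$$\int\frac{c_j(x,x')^2}{v_j(x')}\,dp(x')\le\lambda_k\qquad\text{for all }x\notin U_k. \tag{3}$$

**Lemma 2 (Pool Depletion).** Let $0<\varepsilon<1$. In case (F), $q(U_k)\le k/N$ for all $k$. In case (I), with probability at least $1-\varepsilon$, $q(U_k)\le2k\log(3/\varepsilon)/N$ for all $k$. Both statements hold for any $p$. If $p\le wq$, they give $\beta\le w/N$ and $\beta\le2w\log(3/\varepsilon)/N$, respectively.

**Interpretation.** The bound on the winning score contains no complexity term. Inequality (3) involves only the contrast, because one of the two arms always carries at least half of its covariance with the targets, in norm.

### 3.2 From Relative to Absolute Uncertainty

The weight $1/v_j(x')$ in (3) is small exactly where uncertainty is large. On a superlevel set of $v_j$, the symmetry of $c_j$ lets us remove it.

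**Lemma 3 (Level Sets).** Let $j=j(k)$, $b\ge0$ and $B=\{v_j>b\}\setminus U_k$. Then

$$\int_Bv_j\,dp\le2\lambda_k\int_{B\cup U_k}\ell_k\,dp.$$

### 3.3 Finite-Pool Convergence

**Theorem 1 (Finite-Pool Convergence).** For every pool and every $1\le n\le N$, greedy R-EPIG satisfies the following.

(a) *Uniform bound.* For every pair $(m,\pi)$ admissible at budget $n$, and in particular for $(m_n,1)$,

$$\sup_{x\in\mathcal X}v_n(x)\le a\Big(\frac{(2+8\sqrt{m\pi})\,m}{n}+80\,\beta m^2\Big).$$

(b) *Integrated bound.* We have $d_n\le2\gamma_n$ and

$$\int v_n\,dp\le a\Big(\frac{2d_n}n+3\sqrt{\beta d_n}+\beta\Big).$$

(c) *Tail bound.* For every $1\le k\le n$,

$$p\{v_n>4am_k/k\}\le2\beta k.$$

**Interpretation.** Under Assumption 1, if $m\ge\max(1,m_n)$ and $d\ge\max(1,d_n)$, then

$$\sup_xv_n(x)=O\Big(\frac{m^{3/2}}n+\frac{wm^2}N\Big),\qquad \int v_n\,dp=O\Big(\frac dn+\sqrt{\frac{wd}N}\Big). \tag{4}$$

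The constants depend only on $\sigma$, $\kappa$ and, in case (I), the confidence level. Even at $n=N$, the uniform bound is $O\big(w(m/\sqrt n)^2\big)$. If $\mathcal X$ is finite and $p>0$, then $m_n\le1/\min_xp(x)$ and the uniform rate is $O(w/n)$. Covariate shift affects only the pool terms, by replacing $N$ with $N/w$.

When $p$ is the empirical distribution of the observational covariates, $p\le wq$ will usually fail. The next result covers this case.

**Proposition 1 (Arbitrary Target Measures).** Let $q$ be as in (F) or (I), with no domination assumption. Suppose $(m,\pi)$ satisfies Definition 1 with $q$ in place of $p$, that $m\ge m_n$, and that $q(U_n)\le1/(2m)$. Then

$$\sup_x v_n(x)\le(4+8m^2\pi^2)\,am/n.$$

By Lemma 2, the condition on $U_n$ holds with probability at least $1-\varepsilon$ once $N\ge4mn\log(3/\varepsilon)$.

### 3.4 Sharpness: The Cost of a Finite Pool

**Theorem 2 (Matching Lower Bounds).** There is an absolute constant $c>0$ with the following property. Let $4\le r\le n\le N$ be integers with $N$ divisible by $4r$. Among instances with $\sigma=\kappa=1$ and with $p$ equal to the empirical distribution of the pool:

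(a) there is one with $m_n\le r+1$ on which greedy R-EPIG has

$$\sup_xv_n(x)\ge c\,\min\Big\{1,\ \frac{r^{3/2}}n+\frac{r^2}N\Big\};$$

(b) there is one with $d_n\le r+1$ on which greedy R-EPIG has

$$\int v_n\,dp\ge c\,\Big(\frac rn+\sqrt{\frac rN}\Big).$$

Our uniform bound uses coverage and leverage, neither of which appears in (1). The next result explains why.

**Proposition 2 (The Feasible Floor Can Be Missed).** There is a fixed kernel on $\mathcal X=\{0,1\}$, with submodular information gain and $\gamma_n\le\log(1+n)$, for which greedy R-EPIG has $v_N(1)\ge1$ in both of the following situations.

(i) The target is fixed at $p(1)=1/4$, and exactly one of the $N\ge2$ units has covariate $1$. Here $\eta^2_{\rm feas}(1)\le\frac12+\frac4{N+3}$.

(ii) The pool has $N=4K^2$ units, of which $K$ have covariate $1$, and $p$ is its empirical distribution. Here $\eta^2_{\rm feas}(1)\le\frac1K+\frac8N$.

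By (i), a condition on the pool is needed for (1), even if its constant may depend on the kernel and on $p$. By (ii), perfect coverage does not yield (1) with a constant depending only on the kernel.

### 3.5 Rates for Standard Kernels

**Corollary 1.** Let $\mathcal X=[0,1]^D$, and let $p$ have a density bounded above and away from zero. Constants below may depend on these bounds, $D$, $\sigma$, $\kappa$ and the kernel of $\tau_\delta$.

(a) If $\tau_\delta$ has a Matérn-$\nu$ kernel with $\nu>0$, and $\rho=2\nu/(2\nu+D)$, then

$$\sup_xv_n(x)\lesssim n^{-\rho}+\beta^{\nu/(\nu+D)},\qquad \int v_n\,dp\lesssim(1+\beta n)\,n^{-\rho}.$$

(b) If $\tau_\delta$ has an RBF kernel, then $\sup_xv_n(x)\lesssim n^{-1}\log^{3D}(en)+\beta\log^{4D}(en)$.

(c) In case (a), suppose also that $\delta(\cdot,0)+\delta(\cdot,1)$ is independent of $\tau_\delta$. Then every design with $n$ queries has $\int v_n\,dp\gtrsim n^{-\rho}$.

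**Interpretation.** For bounded $w$, the PEHE has the optimal order $n^{-\rho}$ at every budget $n\le N$. The maximal variance has this order once $N\gtrsim n^{2-\rho}$. Parts (a) and (b) require no smoothness of the individual arms.

## 4 Related Works

The closest work is Gao et al. (2026), whose model and rule we analyze. Their proof adapts Hübotter et al. (2024), who study joint-entropy and total-variance rules with repeatable queries. Under submodularity, that paper obtains a $\gamma_n/\sqrt n$ rate, and a $\gamma_n/n$ rate at targets that can be queried directly. In our setting queries cannot be repeated and the contrast cannot be queried. The criterion (2) goes back to MacKay (1992) and Bickford Smith et al. (2023). Takeno et al. (2025) and Qing et al. (2026) obtain bounds driven by $\gamma_n/n$ for variance-reduction rules restricted to candidates of above-average variance.

Mussmann (2026) bounds the approximation ratio of greedy A-optimal design under a cardinality constraint, through a Cauchy–Schwarz inequality for the reciprocal risk. Lemma 1 uses that idea at each target separately, with the rule's own later queries as the comparator. Case (I) of Lemma 2 applies the statistically equivalent blocks of Tukey (1947), in the sequential form of Fraser (1951). Ridge leverage is a standard tool in kernel regression (Bach, 2013). The inverse-propensity, polynomial-approximation and bump-function arguments in the appendix are also classical.

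## 5 Discussion and Conclusion

The error of greedy R-EPIG has a budget term and a pool term, and (4) gives the worst-case order of each. The pool term comes from the rule's choice of arms. In the instance where its PEHE is of order at least $\sqrt{r/N}$, another assignment of the same pool has PEHE $O(r/N)$.

**Future works.** Our results concern the exact one-at-a-time rule for the contrast, with fixed hyperparameters. They do not cover softmax batches, refitted kernels or the policy criterion. The lower bounds range over all kernels, and we do not know whether the pool exponent $\nu/(\nu+D)$ is sharp for Matérn contrasts.

## References

- F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.
- F. Bickford Smith, A. Kirsch, S. Farquhar, Y. Gal, A. Foster, T. Rainforth. Prediction-oriented Bayesian active learning. *AISTATS*, 2023.
- D. A. S. Fraser. Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.* 22, 372–381, 1951.
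- E. Gao, L. Zhang, J. Fawkes, A. Zuo, W. Liu, H. Li, M. Gong, D. Sejdinovic. Observationally informed adaptive causal experimental design. arXiv:2603.03785, 2026.
- J. Hübotter, B. Sukhija, L. Treven, Y. As, A. Krause. Transductive active learning: theory and applications. *NeurIPS*, 2024.
- D. J. C. MacKay. Information-based objective functions for active data selection. *Neural Computation* 4, 1992.
- S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
- J. Qing, H. Moss, M. Sachs. Active learning for Gaussian process regression under self-induced Boltzmann weights. arXiv:2605.10654, 2026.
- S. Takeno et al. Distributionally robust active learning for Gaussian process regression. arXiv:2502.16870, 2025.
- J. W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Ann. Math. Statist.* 18, 1947.

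## Appendix A: Theoretical Analysis Details

### A.1 Proof of Lemma 1

The fraction in (2) is at most $\kappa^2/s$ by Cauchy–Schwarz, so $G_i\le\log R$. Since $-\log(1-y)\ge y$, we also have

$$\int\frac{\langle\psi(z),C_i\phi\rangle^2}{v_i}\,dp\le s\,G_i(z). \tag{5}$$

**Step 1: Comparison with later queries.** Fix $i<k$. Cauchy–Schwarz gives $v_i^2\le v_k\,\langle C_i\phi,C_k^{-1}C_i\phi\rangle$ pointwise. Expanding $C_k^{-1}$ yields

$$\frac{v_i}{v_k}\le1+\sigma^{-2}\sum_{l=i+1}^k\frac{\langle\psi(z_l),C_i\phi\rangle^2}{v_i}.$$

Each $z_l$ in this sum was available at stage $i$, so $G_i(z_l)\le g_i$. Put $S_i=\sum_{l=i}^{k-1}g_l=\int\log(v_i/v_k)\,dp$. Jensen's inequality and (5) give

$$e^{S_i}\le1+Rk\,g_i.$$

**Step 2: Solving the recursion.** Let $\zeta_i=e^{-S_i}\in(0,1]$. Then

$$\zeta_{i+1}\ge\zeta_i(1+g_i)\ge\zeta_i+\frac{1-\zeta_i}{Rk}.$$

Hence $1-\zeta_i\le e^{-i/(Rk)}\le(1+i/(Rk))^{-1}$, and so $S_i\le\log(1+Rk/i)$ for $i\ge1$.

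For $k\ge2$, take $i=\lfloor k/2\rfloor\ge k/3$. Then $S_i\le\log(1+3R)$, and $S_i$ has at least $k/2$ terms. One of them is at most $2\log(1+3R)/k$. For $k=1$, use $g_0\le\log R$.

**Step 3: Differencing the arms.** We have

$$c_j(x,x')^2\le2\sum_{t\in\{0,1\}}\langle\psi(x,t),C_j\phi(x')\rangle^2.$$

By (5), the left side of (3) is at most $4s\max_tG_j(x,t)$. For $x\notin U_k$ and $j=j(k)$, this is at most $4sg_j\le\lambda_k$. ∎

### A.2 Proof of Lemma 2

**Case (F).** A unit with covariate in $U_k$ scored strictly above the winner at some stage $j<k$. It must therefore have been used already. There are fewer than $k$ such units.

**Case (I).** Regard units as i.i.d. pairs (covariate, label) with law $\bar q=q\otimes{\rm Unif}[0,1]$. Stage $j$ orders all pairs lexicographically by $(\max_tG_j(x,t),\text{label})$. Let $E_k$ be the set of pairs that rank below the winner at every stage $j<k$. This set is determined by the first $k$ winners.

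Fix the identities and values of these winners. The only constraint this places on the other units is that each lies in $E_k$. Conditionally, they are therefore i.i.d. from $\bar q(\cdot\mid E_k)$. Ties in the order have probability zero, so $\bar q(E_{k+1})/\bar q(E_k)$ is conditionally distributed as the maximum of $N-k$ independent uniforms. It follows that $T_k=1-\bar q(E_k)$ is distributed as the $k$-th smallest of $N$ independent uniforms.

The set $U_k\times[0,1]$ is disjoint from $E_k$, so $q(U_k)\le T_k$. For $0\le y\le1$, Markov's inequality gives

$$\mathbb P(T_k>y)=\mathbb P({\rm Bin}(N,y)\le k-1)\le2^{k-1}(1-y/2)^N\le2^{k-1}e^{-Ny/2}.$$

The final bound is trivial for $y>1$. Take $y=2k\log(3/\varepsilon)/N$ and sum over $k$. The total is at most $\sum_{k\ge1}2^{k-1}(\varepsilon/3)^k\le\varepsilon$. ∎

### A.3 Proof of Lemma 3

Abbreviate $C=C_j$, $c=c_j$, $v=v_j$, $U=U_k$ and $\lambda=\lambda_k$. Define the leverage with respect to the undepleted population by

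$$\ell'(x)=\langle\phi(x),(\Sigma_{U^c}+\lambda I)^{-1}\phi(x)\rangle.$$

**Step 1: Symmetrization.** We claim that

$$\int_B\int_{U^c}c(x,x')^2\,dp(x')\,dp(x)\le\int_B\int_{U^c}c(x,x')^2\frac{v(x)}{v(x')}\,dp(x')\,dp(x)\le\lambda\int_Bv\,dp. \tag{6}$$

For $x\in B$ and $x'\in U^c\setminus B$, the ratio $v(x)/v(x')$ exceeds one. On $B\times B$, symmetry lets us replace it by the average of itself and its reciprocal, which is at least one. This proves the first inequality. The second follows from (3).

**Step 2: Passing to the diagonal.** Apply Cauchy–Schwarz to $v(x)=\langle C\phi(x),\phi(x)\rangle$ and use $\|C\phi(x)\|^2\le v(x)$. This gives

$$v(x)^2\le\ell'(x)\Big(\int_{U^c}c(x,x')^2dp(x')+\lambda v(x)\Big).$$

By (6), $\int_Bv^2/\ell'\,dp\le2\lambda\int_Bv\,dp$. Since $(\int_Bv\,dp)^2\le\int_Bv^2/\ell'\,dp\cdot\int_B\ell'\,dp$, we obtain

$$\int_Bv\,dp\le2\lambda\int_B\ell'\,dp.$$

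**Step 3: Restoring the depleted population.** Let $Y=\Sigma_{U^c\setminus B}+\lambda I$. On positive trace-class operators, the map

$$X\mapsto{\rm tr}\,X(X+Y)^{-1}={\rm tr}\big[I-(I+Y^{-1/2}XY^{-1/2})^{-1}\big]$$

is nondecreasing. Therefore

$$\int_B\ell'\,dp={\rm tr}\,\Sigma_B(\Sigma_B+Y)^{-1}\le{\rm tr}\,\Sigma_{B\cup U}(\Sigma_{B\cup U}+Y)^{-1}=\int_{B\cup U}\ell_k\,dp.\qquad∎$$

### A.4 Proof of Theorem 1

Throughout, $C_n\preceq C_{j(k)}$ for $k\le n$.

**Step 1: The tail bound.** For any $m\ge m_k$, define

$$W_k=U_k\cup\{v_{j(k)}>4\lambda_km\}.$$

Lemma 3 with $b=4\lambda_km$ gives $4\lambda_km\,p(B)\le2\lambda_km\,(p(B)+p(U_k))$. Thus $p(B)\le p(U_k)$, and

$$p(W_k)\le2\beta k. \tag{7}$$

Taking $m=m_k$ proves (c).

**Step 2: A test function.** Let $(m,\pi)$ be admissible at budget $n$. Then $m\ge m_k$ for all $k\le n$, and we use this $m$ in every $W_k$. Fix a point $x$ in a cell $Q$, and put

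$$u=C_n\phi(x)/\sqrt{v_n(x)},\qquad f=\langle u,\phi(\cdot)\rangle,\qquad J=\int_Qf^2dp+\lambda_n.$$

Then $f(x)^2=v_n(x)$. Cauchy–Schwarz gives $uu^\top\preceq C_n\preceq I$, so $f^2\le mJ$ on $Q$.

Suppose $E$ is disjoint from $W_k$, and let $j=j(k)$. Since $uu^\top\preceq C_j$,

$$\int_Ef^2dp\le\|\Sigma_E^{1/2}C_j\Sigma_E^{1/2}\|_{\rm HS}=\Big(\int_E\int_Ec_j^2\,dp\,dp\Big)^{1/2}\le2\lambda_k\sqrt{m\,p(E)}. \tag{8}$$

The last inequality uses (3) and the bound $v_j\le4\lambda_km$ on $E$.

**Step 3: Summing over time scales.** First suppose $4\beta m>1$. Definition 1, applied to the vector $\phi(x)$, gives

$$v_0(x)\le m(4\kappa^2+\lambda_n)\le2am\le8a\beta m^2,$$

which proves (a) in this case.

Otherwise, let $k_1$ be the largest power of two that is at most $n$. Let $k_0$ be the largest power of two with $k_0\le k_1$ and $4\beta mk_0\le1$. The cell $Q$ is covered by the following sets.

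- *The set $Q\cap W_{k_0}$.* By (7), it contributes at most $2\beta k_0\cdot mJ\le J/2$ to $\int_Qf^2dp$.
- *The sets $W_{2k}\setminus W_k$, for powers of two $k_0\le k<k_1$.* By (7) and (8), each contributes at most $4a\sqrt{\beta m/k}$. If there are any such sets, then $8\beta mk_0>1$. Their total is thus at most $4\sqrt8\,a\beta m/(1-2^{-1/2})\le40a\beta m$.
- *The set $Q\setminus W_{k_1}$.* By (8) and $k_1>n/2$, it contributes at most $4a\sqrt{m\pi}/n$.

Consequently,

$$J\le\frac an+\frac J2+40a\beta m+\frac{4a\sqrt{m\pi}}n.$$

Since $v_n(x)\le mJ$, this proves (a).

**Step 4: The integrated bound.** Apply Lemma 3 with $b=0$, and use $v_n\le4\kappa^2\le a$ on $U_k$. For every $k\le n$,

$$\int v_n\,dp\le2ad_n/k+a\beta k.$$

Choose $k=\min\{n,\lceil\sqrt{d_n/\beta}\,\rceil\}$, or $k=n$ if $\beta=0$. This gives the displayed bound in (b).

**Step 5: Comparison with the capacity.** Let $(\mu_j,e_j)$ be the eigenpairs of $\Sigma_{\mathcal X}$ with $\mu_j>0$. The functions $f_j=\langle e_j,\phi\rangle/\sqrt{\mu_j}$ are orthonormal in $L^2(p)$. The variables $\theta_j=\mu_j^{-1/2}\int\tau_\delta f_j\,dp$ are independent standard normals.

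Draw $n$ independent queries with $x_i\sim p$ and fair-coin arms $t_i$, and call their outcomes $y_i$. The statistic

$$Z_j=\frac2n\sum_{i=1}^n(2t_i-1)\,y_if_j(x_i)$$

satisfies $\mathbb E[Z_j\mid\delta]=\sqrt{\mu_j}\,\theta_j$ and $\mathbb E\,{\rm Var}(Z_j\mid\delta)\le4s/n\le\lambda_n$. A multiple of $Z_j$ therefore estimates $\theta_j$ with mean squared error at most $\lambda_n/(\mu_j+\lambda_n)$.

The Gaussian maximizes entropy at a given variance, so the data carry at least $\frac12\log(1+\mu_j/\lambda_n)$ nats about $\theta_j$. The $\theta_j$ are independent, and the design is independent of $\tau_\delta$. Hence

$$\gamma_n\ge\frac12\sum_j\log(1+\mu_j/\lambda_n)\ge\frac12\sum_j\frac{\mu_j}{\mu_j+\lambda_n}=\frac{d_n}2.\qquad∎$$

### A.5 Proof of Proposition 1

Let $j=j(n)$, $\lambda=\lambda_n$ and $V=\sup v_j$. For $x'\notin U_n$, the bound $\ell_n\le m$ and (3) give

$$v_j(x')^2\le m\Big(\int c_j(x',\cdot)^2dp+\lambda v_j(x')\Big)\le2m\lambda V.$$

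Fix $x$ in a cell $Q$. Put $f=c_j(x,\cdot)/\sqrt{v_j(x)}$ and $J=\int_Qf^2dq+\lambda$. Then $f^2\le v_j$ everywhere, and $f^2\le mJ$ on $Q$. Splitting $Q$ along $U_n$ gives

$$J\le\lambda+J/2+\pi\sqrt{2m\lambda V}.$$

Since $v_j(x)\le mJ$ and $x$ is arbitrary,

$$V\le2m\lambda+2m\pi\sqrt{2m\lambda V}\le2m\lambda+V/2+4m^3\pi^2\lambda.$$

Rearranging and using $v_n\le v_j$ proves the claim. ∎

### A.6 Proof of Theorem 2 and Proposition 2

In both constructions $\sigma=1$, and the $\theta_i$ are independent centered Gaussians. Each query involves a single $\theta_i$, so they remain independent under the posterior.

**Construction A: The pool terms.** There are $M$ rare strata $1,\dots,M$ with $K$ units each, where $MK\le N/2$. The remaining units form stratum $0$. Let ${\rm Var}\,\theta_0=1$, and let ${\rm Var}\,\theta_i=\omega:=\min\{1,N/(4MK^2)\}$ for $i\ge1$. Set

$$\delta(0,t)=(t-\tfrac12)\theta_0,\qquad \delta(i,0)=-\theta_0,\qquad \delta(i,1)=\theta_i\quad(i\ge1).$$

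Thus $\tau_\delta(0)=\theta_0$ and $\tau_\delta(i)=\theta_0+\theta_i$.

We claim that the rule begins by assigning every rare unit to control. Suppose it has made $k<MK$ such queries and no others. The posterior variance of $\theta_0$ is then $1/(k+1)$.

- Another rare control scores at least $\frac12\log\frac{k+2}{k+1}>\frac1{2(k+2)}\ge\frac1{4MK}$.
- A query in stratum $0$ observes $\theta_0$ with a smaller amplitude, so it scores strictly less than a rare control.
- A rare treated unit scores at most $\frac KN\log(1+\omega)\le\frac1{4MK}$.

This proves the claim. No $\theta_i$ with $i\ge1$ is ever observed, so $v_n(i)\ge\omega$ for all $n\le N$ and $i\ge1$.

Take $M=1$ and $K=N/r$. Then $m_n\le1/\min_x p(x)=r$, and

$$\sup v_n\ge\min\{1,r^2/(4N)\}. \tag{9}$$

Take instead $M=r$ and $K=\lfloor\sqrt{N/(4r)}\rfloor\ge1$. Then $MK\le N/4$, $\omega=1$, $d_n\le r+1$, and

$$\int v_n\,dp\ge rK/N\ge\tfrac14\sqrt{r/N}. \tag{10}$$

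For comparison, treating every unit in the pool leaves posterior variance at most $8/N$ for $\theta_0$ and at most $1/K$ for each other $\theta_i$. The integrated variance of that design is at most $(M+8)/N$.

**Construction B: The budget terms.** There are $2r$ strata $(i,\pm)$, $1\le i\le r$, with $N/(2r)$ units each. There is also one point $*$ of zero target mass. Let ${\rm Var}\,\theta_i=1$ for $i\ge1$, and let ${\rm Var}\,\theta_0=\omega:=\min\{1/r,\sqrt r/(9n)\}$. Set

$$\delta((i,\pm),0)=-\theta_i,\qquad \delta((i,\pm),1)=\pm\theta_0,\qquad \delta(*,t)=t\sqrt r\,\theta_0.$$

Every function $\langle u,\phi\rangle$ has values of the form $b_i\pm b_0$ on the strata and $\sqrt r\,b_0$ at $*$. Its squared $L^2(p)$ norm is $b_0^2+r^{-1}\sum_{i\ge1}b_i^2$. Cauchy–Schwarz gives $d_n\le m_n\le r+1$.

We claim that the first $n$ queries are controls, each in a least-sampled pair $(i,\pm)$. While this holds, each pair has at most $\lceil n/r\rceil\le2n/r$ queries. The posterior variance $\alpha_i$ of $\theta_i$ then satisfies $\alpha_i\ge\alpha_*:=r/(3n)$. Note also that $\omega\le\alpha_*/(3\sqrt r)$.

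A control in pair $i$ scores

$$-\frac1r\log\Big(1-\frac{\alpha_i}{1+\alpha_i}\cdot\frac{\alpha_i}{\alpha_i+\omega}\Big)\ge\frac{\alpha_*}{4r},$$

and this score is strictly increasing in $\alpha_i$. A treated unit lowers the variance of $\theta_0$ by at most $\omega^2$, so it scores at most $\omega^2/\alpha_*\le\alpha_*/(9r)$. The pairs have equal sizes, so a least-sampled pair still has an unused unit. The claim follows by induction.

Thus $\theta_0$ is unobserved at time $n$, and

$$v_n(*)=\min\{1,r^{3/2}/(9n)\},\qquad \int v_n\,dp\ge r/(3n). \tag{11}$$

For part (a) of Theorem 2, use whichever of (9) and (11) gives the larger bound. For part (b), do the same with (10) and (11). ∎

**Proof of Proposition 2.** Use the kernel of Construction A with $M=1$ and $\omega=1$. The contrast determines $(\theta_0,\theta_1)$, so outcomes are conditionally independent given $\tau_\delta$. The information gain is therefore the joint entropy of the outcomes minus a modular function, which is submodular. The features are two-dimensional with norm at most one, so $\gamma_n\le\log(1+n)$.

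Situation (ii) is an instance of Construction A, and the bound on $\eta^2_{\rm feas}$ comes from treating every unit.

In situation (i), the rare control initially scores at least $\frac34\log2$ and beats every query in stratum $0$. Treating the rare unit scores at most $\frac14\log2$. The rule thus spends its only rare unit on control, and $v_N(1)\ge1$. Treating every unit instead gives variance $\frac12+\frac4{N+3}$ at covariate $1$. ∎

### A.7 Proof of Corollary 1

**Step 1: Polynomial approximation.** Let $S$ be the spectral measure of the contrast kernel. If $\|u\|\le1$, then $f=\langle u,\phi\rangle$ has norm at most one in the reproducing kernel Hilbert space $\mathcal H$ of that kernel. Hence $f(x)=\int e^{i\xi\cdot x}g(\xi)\,dS(\xi)$ with $\|g\|_{L^2(S)}\le1$.

Let $Q$ be a cube of side $h$. For $|\xi|\le\Omega$, replace the exponential by its Taylor polynomial of degree $l-1$ at a corner of $Q$. Discard the other frequencies and take real parts. This gives a polynomial $P$ of degree less than $l$ with

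$$\sup_Q|f-P|^2\le\Delta:=\int_{|\xi|\le\Omega}\frac{(\sqrt D\,h|\xi|)^{2l}}{(l!)^2}\,dS+S\{|\xi|>\Omega\}.$$

Expansion in tensor Legendre polynomials gives $\sup_QP^2\le l^{2D}h^{-D}\int_QP^2dx$. Therefore

$$\sup_Qf^2\le6\,l^{2D}h^{-D}\Big(\int_Qf^2dx+h^D\Delta\Big).$$

If $1/h$ is an integer and $h^D\Delta\lesssim1/n$, the grid of side $h$ thus gives an admissible pair with $m\lesssim l^{2D}h^{-D}$ and $\pi\lesssim h^D$.

**Step 2: RBF kernels.** Take $h=1$ and $\Omega=\infty$. Gaussian moments give $\Delta\le A^l/l!$ for a constant $A$. So $\Delta\le1/n$ for some $l\lesssim\log(en)$, and $m\lesssim\log^{2D}(en)$. Theorem 1(a) proves (b).

**Step 3: Matérn kernels.** The spectral density is comparable to $(1+|\xi|)^{-2\nu-D}$. With $l=\lfloor\nu\rfloor+1$ and $\Omega=1/h$, we get $\Delta\lesssim h^{2\nu}$. At budget $k$, choose $1/h=\lceil k^{1/(2\nu+D)}\rceil$. Then $m\lesssim k^{1-\rho}$ and $m\pi\lesssim1$. Theorem 1(a) gives, for every $k\le n$,

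$$\sup v_n\le\sup v_k\lesssim k^{-\rho}+\beta k^{2-2\rho}.$$

The uniform bound follows with $k=\min\{n,\lceil\beta^{-1/(2-\rho)}\rceil\}$, since $\beta\le1$ and $\rho/(2-\rho)=\nu/(\nu+D)$. If $\beta=0$, take $k=n$.

By Theorem 1(c), there is a constant $A\ge4\kappa^2$ with $p\{v_n>Ak^{-\rho}\}\le2\beta k$ for all $k\le n$. Integrating this tail and using $\rho<1$ gives

$$\int v_n\,dp\le An^{-\rho}+2A\beta\sum_{k=2}^nk\big((k-1)^{-\rho}-k^{-\rho}\big)\lesssim n^{-\rho}+\beta n^{1-\rho}.$$

This proves (a).

**Step 4: The lower bound.** Revealing $\delta(\cdot,0)+\delta(\cdot,1)$ can only lower the posterior variance. By independence, what remains is to observe $\pm\tau_\delta(x_i)/2$ with noise variance $\sigma^2$. The variational formula for the posterior variance then gives, for every nonzero $f\in\mathcal H$,

$$v_n(x)\ge\frac{f(x)^2}{\|f\|_{\mathcal H}^2+(4\sigma^2)^{-1}\sum_if(x_i)^2}.$$

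Take a smooth bump of height one and radius $h\le1$ centered at $x$. Its squared norm is $O(h^{-2\nu})$, because $\mathcal H$ is the Sobolev space of order $\nu+D/2$. The number of design points within distance $h$ of $x$ has $p$-average $O(nh^D)$. Jensen's inequality gives

$$\int v_n\,dp\gtrsim(h^{-2\nu}+nh^D)^{-1}.$$

Taking $h=n^{-1/(2\nu+D)}$ proves (c). ∎
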